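# Incremental Lateral Control for Autonomous Vehicles: Global Stability, Sharp Delay Scaling, and Tracking at Arbitrarily Low Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**—Incremental nonlinear dynamic inversion (INDI) steers a vehicle using acceleration and steering measurements that are $\tau$ seconds old. For a bicycle model with varying speed, Li et al. recently stated that a small $\tau$ gives semi-global ultimate boundedness when the speed exceeds some $v_{\min}>0$. This paper corrects and strengthens that result on the same model. For $v_{\min}>0$, a global exponential estimate with residual error $O(\tau)$ holds for all small $\tau$ if and only if the true steering effectiveness is less than twice the nominal one and the internal dynamics are uniformly exponentially stable. An explicit inequality between the bounds on speed and acceleration guarantees the latter property. Under this inequality and the effectiveness condition, the worst-case delay margin has exact order $v_{\min}$ as $v_{\min}\to0$. The order $\tau$ of the error is also sharp. We then remove the low-speed obstruction by scheduling the gains. Under the same two conditions, with bounded jerk, curvature that is Lipschitz in distance, and a sufficiently large gain, the new law converges exponentially in traveled distance to an $O(\tau)$ error. Its constants do not depend on how small the positive speed becomes.

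**Index Terms**—Lateral control, incremental nonlinear dynamic inversion, neutral delay systems, internal dynamics.

## I. Introduction

A steering controller in traffic must work through braking, creeping and acceleration, with little knowledge of the tires. INDI is attractive for this task because it replaces most of the vehicle model by a recent measurement. Its accuracy then depends on the age $\tau$ of that measurement. The time constants of the bicycle model shrink with the speed [2], so a delay that is harmless on a highway need not be harmless in a queue.

### A. Related Work and Motivation

Li et al. [1] derived a tracking error model that retains longitudinal acceleration and applied INDI to it. Their Proposition 4 states that, for each bounded set of initial errors, a sufficiently small $\tau$ makes the ultimate bound arbitrarily small. It gives no rate in $\tau$ and requires a positive minimum speed. It also relies on their Proposition 1, where acceleration and jerk must be square integrable or, on average, below an unspecified threshold. The ratio $\gamma$ of true to nominal steering effectiveness is left unrestricted. We show that the statement fails for $\gamma>2$.

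The condition $|1-\gamma|<1$ itself is classical. INDI has the structure of time-delay control [3], where this condition goes back to [4] and to the time-invariant analysis in [5]. Wang et al. [6] analyze nonlinear INDI through a bound on the perturbation term, and Roy et al. [7] use a state-dependent bound for Euler–Lagrange systems. Neutral root chains are used in [8] to prove instability of a related model-free controller. More recent exact stability tests treat a sampled first-order plant [9] and a linear pitch-rate loop [10], both time invariant.

For vehicles, Li et al. [11] linearize the model of [1] in arc length, keeping the positive minimum speed and the internal stability conditions of [1]. Course-error feedback is studied at constant speed in [12], and a speed-adaptive model-free controller is proposed in [13]. To our knowledge, earlier work neither determines how the INDI delay margin scales with the minimum speed nor gives an INDI error bound that is uniform as the speed tends to zero.

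### B. Proposed Framework and Contributions

We analyze the delayed loop directly, without a Taylor expansion. All results concern the model of [1], with exact measurements and ideal steering.

1) An explicit condition (C) on the speed and acceleration bounds makes the internal dynamics input-to-state stable in traveled distance. No jerk bound or minimum speed is needed (Proposition 1).

2) For the law of [1] with $v_{\min}>0$, we characterize when a global exponential estimate with residual $O(\tau)$ holds. Acceleration and curvature need only be bounded and measurable. Under (C) and $\gamma<2$, all delays up to a fixed multiple of $v_{\min}$ are admissible (Proposition 2).

3) The threshold $\gamma=2$, the error order $\tau$ and the delay order $v_{\min}$ cannot be improved (Proposition 3).

4) Under (C), $\gamma<2$, bounded jerk and curvature Lipschitz in distance, a scheduled law with a sufficiently large gain has ultimate error $O(\tau)$ with no minimum speed (Proposition 4).

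### C. Organization of the Paper

Section II introduces the model, and Section III treats its internal dynamics. Section IV analyzes constant gains and Section V scheduled gains. Section VI concludes.

## II. Tracking Error Model

Let $e$ and $\theta$ be the lateral and heading errors, $\delta$ the steering angle, $v$ the longitudinal speed and $\kappa$ the path curvature. The vehicle has mass $m$, yaw inertia $I_z$, cornering stiffnesses $C_f,C_r$, and distances $a,b>0$ from its center of gravity to the axles. Equations (14)–(15) of [1], with reference yaw rate $v\kappa$, read

$$
\ddot e=\frac{C_f\alpha_f+C_r\alpha_r}{m}+\dot v\theta-v^2\kappa,\qquad
\ddot\theta=\frac{aC_f\alpha_f-bC_r\alpha_r}{I_z}-\dot v\kappa, \tag{1}
$$

where $\alpha_f=\delta+\theta-(\dot e+a\dot\theta)/v-a\kappa$ and $\alpha_r=\theta-(\dot e-b\dot\theta)/v+b\kappa$. Write $\mathbf x=[e,\dot e,\theta,\dot\theta]^T$ and $\boldsymbol\xi=[e,\dot e]^T$. Set

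$$
L=a+b,\quad g=\frac{C_f}{m},\quad c=\frac{ma}{I_z},\quad n=\frac{LC_r}{I_z},\quad h=\frac Lb,\quad d=\frac{bC_r-aC_f}{mb}.
$$

We use the course error $\chi=\dot e/v$ and the variable $\psi=(\dot\theta-c\dot e)/v$. Then

$$
\alpha_r=\theta+(bc-1)\chi+b\psi+b\kappa \tag{2}
$$

and $\alpha_f=\delta+h(\theta-\chi)-(a/b)\alpha_r$. Hence (1) is equivalent to

$$
\ddot e=\tfrac{\mathrm d}{\mathrm dt}(v\chi)=g\delta+F,\qquad F=gh(\theta-\chi)+d\alpha_r+\dot v\theta-v^2\kappa, \tag{3}
$$

$$
\dot\theta=v(\psi+c\chi),\qquad \tfrac{\mathrm d}{\mathrm dt}(v\psi)=-n\alpha_r-c\dot v\theta+(cv^2-\dot v)\kappa. \tag{4}
$$

Equations (4) are the internal dynamics. The internal state of [1] is $[\theta,-I_zv\psi]^T$.

**Assumption 1.** The parameters $m,I_z,C_f,C_r$ are constants in given compact subintervals of $(0,\infty)$.

**Assumption 2.** The speed is Lipschitz on $\mathbb R$, with $0<v\le v_{\max}$ and $|\dot v|\le A$. The curvature is measurable, with $|\kappa|\le\bar\kappa$.

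A constant is called *uniform* if it depends only on $a$, $b$, the parameter intervals, $v_{\max}$, $A$ and the controller gains. Unless stated otherwise, $X\lesssim Y$ means $X\le MY$ with a uniform $M$. Relations between measurable signals hold almost everywhere.

## III. Internal Dynamics Analysis

We call the internal dynamics *uniformly exponentially stable* (UES) if the solutions of (4) with $\chi=\kappa=0$ decay exponentially, with constants independent of the initial time. Our sufficient condition is that all admissible parameters satisfy

$$
2A\le nb,\qquad (cAv_{\max})^2<n^2b^2(n-cA). \tag{C}
$$

Given $\mu>0$, define $|f|_T=\operatorname{ess\,sup}_{0\le t\le T}\exp(-\mu(T-t))|f(t)|$, where $|\cdot|$ is the Euclidean norm.

**Proposition 1.** *Let Assumptions 1–2 and (C) hold. There are uniform $\varepsilon_0,\varepsilon_1,M>0$ and a function $V$ with $\theta^2+v^2\psi^2\lesssim V\lesssim\theta^2+v^2\psi^2$ such that, along (4),*

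$$
\dot V\le-\varepsilon_0v(\theta^2+\psi^2)+Mv(\chi^2+\kappa^2). \tag{5}
$$

*If also $v\ge v_{\min}>0$, the internal dynamics are UES, and for $0<\mu\le\varepsilon_1v_{\min}$,*

$$
|\theta|_T+|\psi|_T\lesssim|\chi|_T+\bar\kappa+\exp(-\mu T)\big(|\theta(0)|+|\psi(0)|\big). \tag{6}
$$

*Proof.* Put $\epsilon=\min\{c,\,nb/(2v_{\max}^2)\}$ and

$$
V=v^2(\psi+\epsilon\theta)^2+\big(n+\epsilon(nb-\epsilon v^2)\big)\theta^2 .
$$

Since $nb-\epsilon v^2\ge nb/2$, the two-sided bound on $V$ holds. For $\chi=\kappa=0$, differentiation gives

$$
\dot V=-2v\big[(nb-\epsilon v^2)\psi^2+(c-\epsilon)\dot v\,\theta\psi+\epsilon(n+c\dot v)\theta^2\big].
$$

Condition (C) implies $n>cA$, so both diagonal coefficients are positive. If $\epsilon=c$, there is no cross term. Otherwise (C) gives

$$
(c-\epsilon)^2\dot v^2\le c^2A^2<4\cdot\tfrac{nb}{2}\cdot\epsilon(n-cA).
$$

The bracket is therefore positive definite, uniformly by compactness. The inputs add to $\dot V$ a term of size $\lesssim v(|\theta|+|\psi|)(|\chi|+|\kappa|)$, and Young's inequality yields (5).

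For (6) we use a comparison estimate. If $Y,f\ge0$ and $\dot Y\le-\rho(t)(Y-f)$ with $\rho\ge2\mu$, then

$$
Y(t)\le\exp(-\mu t)Y(0)+2|f|_t,
$$

because $\int_0^t\rho(s)\exp(-\frac12\int_s^t\rho)\,\mathrm ds\le2$. Apply this to $Y=V$, with $\rho$ a uniform multiple of $v$ and $2\mu$ in place of $\mu$. This bounds $\theta$. Next, (2), (4) and $2A\le nb$ give

$$
v\tfrac{\mathrm d}{\mathrm dt}|\psi|\le-\tfrac{nb}{2}|\psi|+M(|\theta|+|\chi|+\bar\kappa).
$$

The comparison estimate with $\rho=nb/(2v)$ bounds $\psi$ and proves (6). The time origin was arbitrary, so UES follows. ∎

**Remark 1.** Over the full Lincoln MKZ uncertainty set of [1], $n\ge44$ and $c\le0.822$ in SI units, with $b=1.5818$ m. Thus (C) holds for $A=10$ m/s² and $v_{\max}=50$ m/s.

The low-speed analysis uses integral norms. For a positive $C^1$ weight $E$ on $[0,T]$, let $\nu=\dot E/E$, $\langle f_1,f_2\rangle=\int_0^TEf_1f_2\,\mathrm dt$ and $\|f\|^2=\langle f,f\rangle$.

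**Lemma 1.** *If $v\dot y=-\beta(t)y+f$ and $2\beta-\dot v-\nu v\ge\beta_0>0$, then*

$$
(Evy^2)(T)+\tfrac{\beta_0}{2}\|y\|^2\le(Evy^2)(0)+\tfrac2{\beta_0}\|f\|^2 .
$$

*Proof.* Integrate $\frac{\mathrm d}{\mathrm dt}(Evy^2)=E[-(2\beta-\dot v-\nu v)y^2+2yf]$ and use Young's inequality. ∎

## IV. INDI with Constant Gains

Write $f_\tau(t)=f(t-\tau)$, $\Delta f=f-f_\tau$ and $\mathcal If(t)=\int_{t-\tau}^tf$. The law of [1] is

$$
\delta=\delta_\tau-\hat g^{-1}(\ddot e_\tau+\mathbf K\boldsymbol\xi),\qquad \mathbf K=[k_1,k_2],\quad k_1,k_2,\hat g>0. \tag{7}
$$

Set $\gamma=g/\hat g$, $q=1-\gamma$ and $W=\ddot e-\hat g\delta$. From (3) and (7),

$$
\begin{aligned}
\hat g\delta&=-W_\tau-\mathbf K\boldsymbol\xi,& \ddot e+\mathbf K\boldsymbol\xi&=\Delta W,\\
W&=F+q(W_\tau+\mathbf K\boldsymbol\xi),\qquad& \gamma W&=F-q\ddot e .
\end{aligned} \tag{8}
$$

The initial data are a trajectory of (1) on $[-\tau,0]$ with bounded measurable steering. On each later interval of length $\tau$, the loop is a linear ordinary differential equation, so it has a unique solution for all $t\ge0$. We measure the data by

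$$
X_0=|\mathbf x(0)|/v(0)+\operatorname{ess\,sup}_{[-\tau,0]}|W|.
$$

### A. Global stability and tracking accuracy

With $R(t)=\exp(-\mu t)X_0+\bar\kappa$, consider the estimates

$$
|\boldsymbol\xi(t)|\le M\exp(-\mu t)|\boldsymbol\xi(0)|+M\tau R(t), \tag{9}
$$

$$
|\theta(t)|+|\psi(t)|+|\delta(t)|\le M\exp(-\mu t)|\boldsymbol\xi(0)|/v_{\min}+MR(t). \tag{10}
$$

They give the ultimate bound $M\tau\bar\kappa$ on $\boldsymbol\xi$ from every initial condition, and exponential convergence on a straight road.

**Proposition 2.** *Consider (1) and (7) under Assumptions 1–2, with $v\ge v_{\min}>0$.*

*(i) Suppose that (C) holds and $\gamma<2$ for all admissible parameters. There are uniform $\varepsilon,M>0$ such that every solution satisfies (9)–(10) with $\mu=\varepsilon v_{\min}$, whenever $0<\tau\le\varepsilon v_{\min}$. This remains true if $C_f$ is any measurable function of time with values in its interval.*

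*(ii) Fix one vehicle and one speed profile, without assuming (C). The following are equivalent:*

- *(a) For some $M,\mu,\tau^*>0$, (9)–(10) hold for all $\tau\in(0,\tau^*]$, all bounded curvatures, all solutions and every choice of time origin.*
- *(b) $\gamma<2$ and the internal dynamics are UES.*

*Proof.* (i) Let $\mathbf A_K=\begin{bmatrix}0&1\\-k_1&-k_2\end{bmatrix}$, which is Hurwitz, and $\mathbf B=[0,1]^T$. We use the standard transformation $\Delta W=\frac{\mathrm d}{\mathrm dt}\mathcal IW$ of delay theory [14]. By (8), $\boldsymbol\zeta=\boldsymbol\xi-\mathbf B\,\mathcal IW$ satisfies

$$
\dot{\boldsymbol\zeta}=\mathbf A_K\boldsymbol\zeta+\mathbf A_K\mathbf B\,\mathcal IW .
$$

Let $\bar q=\max|q|<1$. Take $\varepsilon\le\varepsilon_1$ so small that $\varepsilon v_{\max}$ is less than half the decay rate of $\mathbf A_K$ and $\bar q\exp(\varepsilon^2v_{\max}^2)\le(1+\bar q)/2$. Since $|\mathcal IW|_T\le\tau\exp(\mu\tau)(|W|_T+R(T))$ and $|\mathcal IW(0)|\le\tau X_0$, variation of constants gives

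$$
|\boldsymbol\xi|_T\lesssim\exp(-\mu T)|\boldsymbol\xi(0)|+\tau\big(|W|_T+R(T)\big). \tag{11}
$$

By (2), (3) and (6), $|F|_T\lesssim|\boldsymbol\xi|_T/v_{\min}+R(T)$. The third identity in (8) gives

$$
|W|_T\le|F|_T+|\mathbf K\boldsymbol\xi|_T+\tfrac{1+\bar q}{2}\big(|W|_T+R(T)\big),
$$

and hence

$$
|W|_T\lesssim|\boldsymbol\xi|_T/v_{\min}+R(T). \tag{12}
$$

These norms are finite, and the constants do not grow when $\varepsilon$ is decreased. Substitute (12) into (11). For small $\varepsilon$, the term $(\tau/v_{\min})|\boldsymbol\xi|_T$ is absorbed by the left side. This proves (9), with $|\boldsymbol\xi|_T$ on the left. Then (6), (12) and the first identity in (8) give (10).

The internal dynamics do not contain $C_f$, and (3) and (8) are pointwise identities. The proof therefore applies unchanged to measurable $C_f(t)$.

(ii) Assume (b). The coefficients of (4) are bounded, so UES and variation of constants give (6) for small $\mu$. The constants now depend on the vehicle and the profile. The proof of (i) then yields (a).

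Conversely, assume (a) and set $\kappa=0$. Fix $\tau$, take $\mathbf x(-\tau)=0$, and let the steering history be the indicator of $(-\epsilon,0)$. By (3) and (7),

$$
\delta=q\delta_\tau-\hat g^{-1}(F_\tau+\mathbf K\boldsymbol\xi).
$$

On any fixed finite interval, induction over the steps shows that $\sup|\mathbf x|$ and $\int|\delta|$ are $O(\epsilon)$. Thus $\delta=q^j+O(\epsilon)$ on $(j\tau-\epsilon,j\tau)$, while $X_0$ stays bounded. Letting $\epsilon\to0$ in (10) shows that $|q|^j$ decays exponentially in $j$. Hence $\gamma<2$.

Finally, take $\boldsymbol\xi(0)=0$, any internal state, and zero steering history. For $\tau\le1$, $X_0$ is at most a fixed multiple of $|\theta(0)|+|\psi(0)|$. By (9), $\chi\to0$ uniformly as $\tau\to0$. So $(\theta,\psi)$ converges on compact intervals to the unforced solution of (4), which inherits (10). This holds for every time origin and proves UES. ∎

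**Remark 2.** The choice $\hat g>\frac12\max(C_f/m)$ always ensures $\gamma<2$. Part (i) also covers a nonlinear front tire whose force-to-slip ratio stays in the interval for $C_f$, since that ratio is a measurable function of time along any solution.

### B. Limits of constant gains

**Proposition 3.** *Fix a vehicle and the constants $k_1,k_2,\hat g>0$ in (7).*

*(i) Let $\gamma>2$ and $\kappa=0$. For every constant speed and every $\tau>0$, there are arbitrarily small smooth initial data for which $e$ is unbounded.*

*(ii) Let $\gamma<2$, and let $v$ be constant with $L+\frac{mv^2}{L}\big(\frac b{C_f}-\frac a{C_r}\big)\ne0$. There is a sinusoidal curvature for which $\tau^{-1}\limsup_{t\to\infty}|e(t)|$ has a positive limit as $\tau\to0$.*

*(iii) Let $\gamma<2$ and $\kappa=0$. There is a smooth positive periodic function $u$, possibly constant, such that for every sufficiently small $\tau$ the speed $v=\tau u$ admits a solution with unbounded $e$.*

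*Proof.* (i) At constant speed with $\kappa=0$, consider a mode $e=\exp(st)$, where $s$ is neither zero nor an eigenvalue of the internal dynamics. Equations (2)–(4) give $g\delta=Q(s)\ddot e$ for a rational function $Q(s)=1+O(1/s)$. The mode satisfies (7) if

$$
\exp(s\tau)=\frac{Q(s)-\gamma}{Q(s)+\gamma(k_2s+k_1)/s^2}. \tag{13}
$$

The right side tends to $q<-1$ as $|s|\to\infty$. By Rouché's theorem, (13) has roots

$$
s=\big(\ln|q|+(2j+1)\pi i\big)/\tau+o(1),\qquad j\to\infty .
$$

This is the usual neutral root chain (cf. [8]). Small multiples of the real parts of these modes prove (i).

(ii) At constant speed the unforced internal dynamics are $\ddot\theta+(nb/v)\dot\theta+n\theta=0$. They are UES, so Proposition 2(ii) applies. Let $G(s)$ be the transfer function from $\kappa$ to the steering that keeps $\boldsymbol\xi=0$. Solving (2)–(4) at equilibrium shows that $G(0)$ is the nonzero number in the statement. Fix $\omega>0$ with $G(i\omega)\ne0$.

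For $\kappa=\exp(i\omega t)$ and small $\tau$, stability implies that there is a unique harmonic solution and that it attracts all others. By (9), its $\boldsymbol\xi$ has amplitude $O(\tau)$. Hence the complex amplitude of $W$ tends to $-\hat gG(i\omega)$. The second identity in (8) shows that the amplitude of $e$, divided by $\tau$, tends to

$$
\frac{\hat g\,\omega\,|G(i\omega)|}{|k_1-\omega^2+ik_2\omega|}>0 .
$$

Taking real parts proves (ii).

(iii) Put $\vartheta=d(bc-1)/(nb)$. We distinguish two cases.

*Case 1: $\gamma>2-2\vartheta$.* At constant speed, a mode with $s=p/v$ satisfies $\ddot e=p\chi$, $p\psi=-n\alpha_r$ and $p\theta=v^2(\psi+c\chi)$. Therefore, as $v\to0$,

$$
Q(p/v)\to Q_0(p)=1+\frac{gh}{p}-\frac{\vartheta nb}{p+nb}
$$

locally uniformly for $p\notin\{0,-nb\}$. For small $\omega>0$ we have $Q_0(i\omega)\neq0$ and $\operatorname{Re}Q_0(i\omega)<\gamma/2$. Thus $G_0=1-\gamma/Q_0$ satisfies $|G_0(i\omega)|>1$.

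With $u=\omega/(2\pi j)$ and $p=i\omega+uz$, the equation $\exp(p/u)=G_0(p)$ becomes $\exp(z)=G_0(i\omega+uz)$. For a large integer $j$, Rouché's theorem gives a root near $\log G_0(i\omega)$, so $\operatorname{Re}p>0$. Fix this $u$. For $v=\tau u$, (13) converges locally uniformly to $\exp(p/u)=G_0(p)$ as $\tau\to0$. The unstable root therefore persists for all small $\tau$.

*Case 2: $\gamma\le2-2\vartheta$.*

*Step 1: Choice of $u$.* Consider

$$
\dot{\mathbf y}=\mathbf H(t)\mathbf y,\qquad
\mathbf H=\begin{bmatrix}0&\Sigma\\-k_1&-k_2\Sigma\end{bmatrix},\qquad \Sigma=\frac{u}{u+\hat gh}. \tag{14}
$$

Holding $\Sigma=1/2$ for a short time gives a transition matrix $\mathbf N$ with $N_{12}>0$. Following this by $\Sigma=0$ for a time $t_1$ gives a product with trace $\operatorname{tr}\mathbf N-k_1t_1N_{12}$, which is below $-2$ for large $t_1$. The monodromy matrix is continuous in the $L^1$ norm of $\Sigma$. So some smooth periodic $\Sigma$ with values in $(0,1)$ also gives a trace below $-2$, and this defines $u$.

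The determinant of the monodromy matrix lies in $(0,1)$. Hence the Floquet multipliers are real, with growth rates $\mu_-<0<\mu_+$. No nonzero solution of (14) has an identically zero second component. After a time shift, we may therefore assume that $[1,0]^T$ is not on the stable line at $t=0$.

*Step 2: The acceleration is small.* Take $v=\tau u$ and the history $e=\tau$, $\theta=\delta=0$, on which $W=F=0$. Use the weight $E=\exp(-2\mu t)$ with $0<\mu<\mu_+$, and put $B=1+\|\chi\|$. For the rest of this proof, constants are independent of $T$ and of small $\tau$, and $f=O(r)$ means $\|f\|\lesssim r$. Delays do not increase the norm of a signal with zero history, and $\|f\|\le\|\dot f\|/\mu$ when $f(0)=0$.

Since $\dot e=\tau u\chi$, we have $\boldsymbol\xi=O(\tau B)$. Lemma 1 and (4) give $\|\psi\|\lesssim\|\theta\|+\|\chi\|$ and $\|\theta\|\lesssim\tau(\|\psi\|+\|\chi\|)$. Hence $\psi=O(B)$ and $\theta=O(\tau B)$. By (8), $\ddot e=q\ddot e_\tau+\Delta F-\gamma\mathbf K\boldsymbol\xi$, so $\ddot e=O(B)$.

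Split $\ddot e=\varphi+\eta$, where

$$
\tfrac{\mathrm d}{\mathrm dt}(v\varphi)=nb(\ddot e-\varphi)=nb\,\eta,\qquad\varphi(0)=0 .
$$

Lemma 1 gives $\varphi=O(B)$. By (2)–(4),

$$
\tfrac{\mathrm d}{\mathrm dt}(v\alpha_r)=-nb\,\alpha_r+(bc-1)\ddot e+O(\tau B).
$$

Lemma 1, applied to $d\alpha_r-\vartheta\varphi$, now gives

$$
F=-gh\chi+\vartheta\varphi+O(\tau B). \tag{15}
$$

The law (7) reads $g\delta=(g\delta-\gamma\ddot e)_\tau+O(\tau B)$. Taking squared norms gives $2\langle g\delta,\ddot e\rangle-\gamma\|\ddot e\|^2\lesssim\tau B^2$. Insert $g\delta=\ddot e-F$ and (15) to obtain

$$
(2-\gamma)\|\eta\|^2+(2-\gamma-2\vartheta)\|\varphi\|^2+2(2-\gamma-\vartheta)\langle\eta,\varphi\rangle+2gh\langle\ddot e,\chi\rangle\lesssim\tau B^2. \tag{16}
$$

The second coefficient is nonnegative and the other three are positive. For $f(0)=0$, integration by parts gives

$$
2\big\langle\tfrac{\mathrm d}{\mathrm dt}(vf),f\big\rangle\ge(Evf^2)(T)-\tau\max|\dot u|\,\|f\|^2 .
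$$

Using this in (16) with $f=\varphi$ and $f=\chi$ yields

$$
\|\eta\|^2+\big(Ev(\varphi^2+\chi^2)\big)(T)\lesssim\tau B^2 .
$$

A second integration by parts gives

$$
\|\ddot e\|^2=\langle\ddot e,\eta\rangle+(Ev\chi\varphi)(T)-\langle\chi,\,nb\eta-\dot v\varphi-2\mu v\varphi\rangle\lesssim\sqrt\tau\,B^2 .
$$

Thus $\ddot e$, $\varphi$ and $\tau\dot\chi=(\ddot e-\dot v\chi)/u$ are all $O(\tau^{1/4}B)$.

*Step 3: Reduction to (14).* By (8) and (15), $W=-\hat gh\chi+O(\tau^{1/4}B)$. The same holds for $\mathcal IW/\tau$, because $\|\mathcal I\chi/\tau-\chi\|\le\tau\|\dot\chi\|$. Define $y_1=e/\tau$ and $y_2=(\dot e-\mathcal IW)/\tau$. Then

$$
\dot y_1=u\chi,\qquad\dot y_2=-k_1y_1-k_2u\chi,\qquad y_2=(u+\hat gh)\chi+O(\tau^{1/4}B).
$$

For small $\tau$ it follows that $B\lesssim1+\|\mathbf y\|$ and

$$
\dot{\mathbf y}=\mathbf H\mathbf y+\mathbf r,\qquad\|\mathbf r\|\lesssim\tau^{1/4}(1+\|\mathbf y\|),\qquad\mathbf y(0)=[1,0]^T .
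$$

Suppose that $e$ is bounded. Since $\frac{\mathrm d}{\mathrm dt}(y_2+k_2y_1)=-k_1y_1$, the vector $\mathbf y$ grows at most linearly, and we may let $T\to\infty$. In Floquet coordinates, $\dot y_\pm=\mu_\pm y_\pm+r_\pm$, where $y_+(0)\ne0$ does not depend on $\tau$. The growth bound forces

$$
y_+(t)=-\int_t^\infty\exp(\mu_+(t-s))\,r_+(s)\,\mathrm ds .
$$

The Cauchy–Schwarz and Young convolution inequalities give $|y_+(0)|+\|y_+\|\lesssim\|\mathbf r\|$ and $\|y_-\|\lesssim1+\|\mathbf r\|$. Hence $\|\mathbf y\|\lesssim1$ and $|y_+(0)|\lesssim\tau^{1/4}$. This is a contradiction for small $\tau$. ∎

**Remark 3.** Part (i) shows that Proposition 4 of [1] needs a restriction on $\gamma$. The proof of Lemma 2 there lets $\tau\to0$ along a fixed trajectory, although the trajectory depends on $\tau$. The simulations of [1] have $\gamma\le1.8$.

**Remark 4.** Choose $\tau=v_{\min}/\min u$ in part (iii). For small $v_{\min}$, the resulting profile satisfies Assumption 2 for any given $A,v_{\max}>0$, and $v\ge v_{\min}$. Under the hypotheses of Proposition 2(i), the smallest destabilizing delay over all such profiles therefore lies between two positive multiples of $v_{\min}$. The destabilizing profiles have acceleration and jerk $O(\tau)$, so gentle driving does not remove the obstruction.

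## V. INDI with Speed-Scheduled Gains

We now make the lateral error decay with distance rather than with time. The distance viewpoint appears in [11] and course-error feedback in [12]. Here they are combined with the incremental update. For $\lambda,k>0$, define

$$
\sigma=\chi+\lambda e,\qquad w=v\sigma=\dot e+\lambda ve,\qquad
\delta=\delta_\tau-\hat g^{-1}(\dot w_\tau+k\sigma). \tag{17}
$$

This law uses the measurements of (7), together with $v$ and $\dot v$. Solutions exist as before, since $v$ has a positive minimum on each compact interval.

**Assumption 3.** The acceleration is Lipschitz on $\mathbb R$, with $|\ddot v|\le J$. The curvature is Lipschitz, with $|\dot\kappa|\le\bar\kappa v/L$.

The second condition holds for any path whose curvature is bounded and Lipschitz in traveled distance, after enlarging $\bar\kappa$. The first implies Glaeser's inequality [15],

$$
\dot v^2\le2Jv, \tag{18}
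$$

because $0<v(t+s)\le v(t)+\dot v(t)s+Js^2/2$ for every $s$.

In this section, $W=\dot w-\hat g\delta$, and $X_0$ is defined with this $W$. Put $X_1=X_0+|\kappa(0)|$ and $S(t)=\int_0^tv$.

**Proposition 4.** *Let Assumptions 1–3 and (C) hold, with $\gamma<2$ for all admissible parameters. Fix any $\lambda,\bar\tau>0$. There are $k^*,\mu>0$, and for each $k\ge k^*$ a constant $M$, such that for all $\tau\in(0,\bar\tau]$ every solution of (1) and (17) satisfies*

$$
|\boldsymbol\xi(t)|\le M\exp(-\mu S(t))X_1+M\tau\bar\kappa, \tag{19}
$$

$$
|\theta(t)|+|\dot\theta(t)|+\Big(\int_{\max\{0,t-1\}}^t\delta^2\Big)^{1/2}\le M\big(\exp(-\mu S(t))X_1+\bar\kappa\big). \tag{20}
$$

*The constants are common to all admissible vehicles, speed profiles and paths. They depend neither on $\tau$ nor on $\inf v$, which may be zero.*

*Proof.* Constants may depend on $J$, $\lambda$ and $\bar\tau$. They do not depend on $k$ until Step 4.

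By (3), $\dot w=g\delta+\Phi$, where

$$
\Phi=gh(\theta+\lambda e)-gh\sigma+d\alpha_r+\dot v(\theta+\lambda e)+v^2(\lambda\chi-\kappa). \tag{21}
$$

Thus $\gamma W=\Phi-q\dot w$. The history enters the loop only through $W$. We may therefore use the convention $\dot w:=0$, $\Phi:=\gamma W$ on $[-\tau,0)$, which preserves this identity. For $t\ge0$, (17) gives

$$
\dot w+k\sigma=\Delta W,\qquad\dot w+\gamma k\sigma=q\dot w_\tau+\Delta\Phi. \tag{22}
$$

Since $\dot e=-\lambda ve+v\sigma$, we have $\frac{\mathrm d}{\mathrm dt}e^2\le-\lambda ve^2+v\sigma^2/\lambda$. By (5), for a large constant $N$ the function $U=V+Ne^2$ satisfies

$$
\dot U\le-\varepsilon_0v(e^2+\theta^2+\psi^2)+Mv(\sigma^2+\bar\kappa^2). \tag{23}
$$

Put $q_1=(1+\max q^2)/2<1$ and $\bar\nu=4\mu v_{\max}$. Choose $\mu>0$ so small that

$$
q_1\exp(\bar\nu\bar\tau)<1,\qquad\bar\nu v_{\max}\le\tfrac{nb}4,\qquad2\mu\le\lambda,\qquad4\mu U\le\varepsilon_0(e^2+\theta^2+\psi^2).
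$$

Fix $T$. Let $\|\cdot\|_{\rm d}$ and $\|\cdot\|_{\rm t}$ be the norms with the distance and time weights

$$
E_{\rm d}=\exp\big(-2\mu(S(T)-S(t))\big),\qquad E_{\rm t}=\exp(-\bar\nu(T-t)).
$$

Both have $0\le\nu\le\bar\nu$. Also $\|f\|_{\rm t}\le\|f\|_{\rm d}$ and $\|\sqrt v\|_{\rm d}+\|1\|_{\rm t}\lesssim1$. Write $D=\exp(-\mu S(T))X_1$ and $R=D+\bar\kappa$.

In either norm, a delay of at most $\tau$ multiplies the weight by at most $\exp(\bar\nu\bar\tau)$. So if $|f|\lesssim X_1$ on $[-\tau,0)$, then

$$
\|f_\tau\|+\tau^{-1}\|\mathcal If\|\lesssim\|f\|+D. \tag{24}
$$

Suppose that $\Phi=\Phi_1+\Phi_2$ on $[0,T]$, with $\Phi_2$ absolutely continuous and $|\Phi_2(0)|\lesssim X_1$. Extend $\Phi_2$ to the past as a constant, and $\Phi_1$ as $\Phi-\Phi_2$. Since $\Delta\Phi_2=\mathcal I\dot\Phi_2$, (24) gives

$$
\|\Delta\Phi\|\lesssim\|\Phi_1\|+\tau\|\dot\Phi_2\|+D. \tag{25}
$$

*Step 1: An energy estimate.* We have $2\sigma\dot w=\frac{\mathrm d}{\mathrm dt}(v\sigma^2)+\dot v\sigma^2$. Squaring the second equation in (22) therefore gives

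$$
\dot w^2+\gamma k\tfrac{\mathrm d}{\mathrm dt}(v\sigma^2)+\gamma k(\gamma k+\dot v)\sigma^2\le q_1\dot w_\tau^2+M(\Delta\Phi)^2 .
$$

No negative power of $v$ occurs in the coefficients. Take $k\ge1$ with $\gamma k\ge2(A+\bar\nu v_{\max})$. Multiply by either weight and integrate. Since $\|\dot w_\tau\|^2\le\exp(\bar\nu\bar\tau)\|\dot w\|^2$, the delayed term is absorbed, and

$$
k(v\sigma^2)(T)+\|\dot w\|^2+k^2\|\sigma\|^2\lesssim\|\Delta\Phi\|^2+kD^2. \tag{26}
$$

*Step 2: Stability.* Let $Z=|\sigma|+\sqrt v\,(|e|+|\theta|+|\psi|+\bar\kappa)$. Integrating (23) against $E_{\rm d}$ gives

$$
U(T)^{1/2}+\|Z\|_{\rm d}\lesssim\|\sigma\|_{\rm d}+R. \tag{27}
$$

Define

$$
z=\alpha_r+(1-bc)\sigma=b\psi+\theta+(1-bc)\lambda e+b\kappa .
$$

Differentiate $vz$ using (4). By (18), $|\dot v|+v\lesssim\sqrt v$, and Assumption 3 bounds $\dot\kappa$. Hence $\big|\frac{\mathrm d}{\mathrm dt}(vz)+nbz\big|\lesssim Z$. Lemma 1 with $\beta=nb+\dot v$ yields $\|z\|_{\rm d}\lesssim\|\sigma\|_{\rm d}+R$.

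Take $\Phi_2=gh(\theta+\lambda e)$. By (21), $|\Phi_1|\lesssim|z|+Z$, and by (4), $|\dot\Phi_2|\lesssim Z$. Then (25)–(26) give

$$
\|\dot w\|_{\rm d}^2+k^2\|\sigma\|_{\rm d}^2\lesssim\|\sigma\|_{\rm d}^2+kR^2 .
$$

For large $k$, the first term on the right is absorbed. Together with (27), this yields

$$
U(T)^{1/2}+\|Z\|_{\rm d}+\|z\|_{\rm d}\lesssim R,\qquad\|\dot w\|_{\rm d}\lesssim\sqrt k\,R. \tag{28}
$$

Apply (28) at each $t\le T$ to get $|e(t)|+|\theta(t)|\lesssim\exp(\mu v_{\max}(T-t))R$. Recovering $\psi$ from $z$, we obtain

$$
\|e\|_{\rm t}+\|\theta\|_{\rm t}+\|\sigma\|_{\rm t}+\|\psi\|_{\rm t}\lesssim R. \tag{29}
$$

*Step 3: The variable $w$ is of order $\tau$.* By (2) and (4),

$$
\tfrac{\mathrm d}{\mathrm dt}(v\psi)=-nb\psi+n(1-bc)\sigma+r,
$$

where

$$
r=-(n+c\dot v)\theta-n(1-bc)\lambda e+(cv^2-\dot v-nb)\kappa .
$$

Assumption 3 and (29) give $\|r\|_{\rm t}+\|\dot r\|_{\rm t}\lesssim R$. Write $\psi=\psi_1+\psi_2$, where

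$$
v\dot\psi_2=-(nb+\dot v)\psi_2+r,\qquad\psi_2(0)=\frac{r(0)}{nb+\dot v(0)} .
$$

Then $|\psi_2(0)|\lesssim X_1$ and $\dot\psi_2(0)=0$. Moreover,

$$
v\ddot\psi_2=-(nb+2\dot v)\dot\psi_2+\dot r-\ddot v\psi_2,\qquad
v\dot\psi_1=-(nb+\dot v)\psi_1+n(1-bc)\sigma .
$$

Since $2A\le nb$, Lemma 1 applies to all three equations with $\beta_0=nb/4$. It gives, in turn,

$$
\|\psi_2\|_{\rm t}\lesssim R,\qquad\|\dot\psi_2\|_{\rm t}\lesssim R,\qquad\|\psi_1\|_{\rm t}\lesssim\|\sigma\|_{\rm t}+D .
$$

By (2) and (21), $\Phi$ is linear in $(\sigma,\psi_1,e,\theta,\psi_2,\kappa)$, with bounded Lipschitz coefficients. This time let $\Phi_1$ collect the terms in $\sigma$ and $\psi_1$, and let $\Phi_2$ collect the rest. Then $\|\dot\Phi_2\|_{\rm t}\lesssim R$, and (25) gives

$$
\|\Delta\Phi\|_{\rm t}\lesssim\|\sigma\|_{\rm t}+\tau R+D .
$$

Insert this in (26) and enlarge $k^*$ to absorb $\|\sigma\|_{\rm t}$. Since $w^2\le v_{\max}v\sigma^2$,

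$$
|w(T)|\lesssim\tau R+D. \tag{30}
$$

*Step 4: The lateral error is of order $\tau$.* This does not follow from (30), because the damping in $\dot e=-\lambda ve+w$ vanishes with $v$. Fix $k\ge k^*$, and let constants depend on it.

Put $W_2=\hat gh(\theta+\lambda e)$, extended to the past as a constant, and $W_1=W-W_2$. The identity $\gamma W=\Phi-q\dot w$ and Step 2 give $\|W_1\|_{\rm d}+\|\dot W_2\|_{\rm d}\lesssim R$. By (24),

$$
\|\mathcal IW_1\|_{\rm d}+\|\Delta W_2\|_{\rm d}\lesssim\tau R .
$$

By the first equation in (22), $\zeta=w-\mathcal IW_1$ satisfies

$$
v\dot\zeta=-kw+v\Delta W_2=-k\zeta-k\,\mathcal IW_1+v\Delta W_2 .
$$

Lemma 1 with $\beta=k$ gives $(v\zeta^2)(T)+\|\zeta\|_{\rm d}^2\lesssim\tau^2R^2+D^2$. For $\tilde e=e+v\zeta/k$, the terms in $w$ cancel:

$$
\dot{\tilde e}=-\lambda v\tilde e+\frac{(\lambda v^2+\dot v)\zeta+v\Delta W_2}{k}.
$$

By (18), the last term has size $\lesssim\sqrt v\,(|\zeta|+|\Delta W_2|)$. Hence

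$$
\tfrac{\mathrm d}{\mathrm dt}\tilde e^2\le-\lambda v\tilde e^2+M\big(\zeta^2+(\Delta W_2)^2\big).
$$

Integrating against $E_{\rm d}$ gives $|\tilde e(T)|\lesssim\tau R+D$, and therefore $|e(T)|\lesssim\tau R+D$. With (30) and $\dot e=w-\lambda ve$, this proves (19), since $\tau R\le\tau\bar\kappa+\bar\tau D$.

Finally, $\dot\theta=v\psi+c\dot e$ and $g\delta=\dot w-\Phi$. Thus (19), (28) and (29) give (20). ∎

**Remark 5.** For $J>0$, the destabilizing profiles of Proposition 3(iii) satisfy Assumption 3 when $\tau$ is small. The improvement in Proposition 4 is therefore due to the scheduling and not to the added smoothness.

**Remark 6.** Proposition 4 allows the vehicle to creep arbitrarily slowly for arbitrarily long periods. It excludes $v=0$, where (1) is undefined. Its steering bound is in mean square, whereas (10) is pointwise. The threshold $k^*$ has not been optimized, and the course error must remain measurable at low speed.

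## VI. Conclusion

For the model of [1] with a positive minimum speed, constant-gain INDI satisfies a global exponential estimate with residual $O(\tau)$ for all small delays exactly when $\gamma<2$ and the internal dynamics are UES. Under (C) and $\gamma<2$, its worst-case delay margin is of the order of the minimum speed. With bounded jerk and curvature Lipschitz in distance, the scheduled law (17) with a sufficiently large gain removes this dependence and keeps the $O(\tau)$ accuracy. These results are analytical. Measurement noise, actuator dynamics and experimental validation of (17) remain to be studied.
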